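# Detection of Sparse Mixtures from Quantized Data: The Exact Value of Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—A known noise distribution is tested against a sparse mixture with an unknown weak signal. Each observation passes through a $k$-level quantizer designed without knowledge of the signal. We determine the optimal decay rates of the error probabilities, with exact constants. On an alphabet of size $d$, the best scheme without feedback keeps the fraction $\eta=(k-1)/(d-1)$ of the oracle rate, whatever the noise distribution. If quantizers may depend on earlier messages, then on large alphabets, under a mild condition on the noise, the fraction is $4\eta(1-\eta)$ for $\eta\le 1/2$ and one for $\eta\ge 1/2$. We find the tradeoff between the two error rates for every number of feedback rounds, and show that the same formula governs structured signal families. For Gaussian vectors of growing dimension, half a bit per coordinate is necessary and sufficient to match the unquantized oracle.**

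***Index Terms*—Decentralized detection, error exponents, feedback, quantization, sparse detection, universal hypothesis testing**

## I. Introduction

Suppose that $n$ sensors each observe one sample, and that a small fraction $\epsilon$ of the samples may come from a signal distribution instead of the noise. Ligo, Moustakides and Veeravalli [1], [2] showed that for weak signals both error probabilities of the oracle likelihood ratio test are $\exp\{-(1+o(1))n\epsilon^2D^2/8\}$, where $D^2$ is the $\chi^2$-divergence between signal and noise. In [1] they observed that the choice of quantizer strongly affects this rate. They asked how quantizers should be designed when only the noise distribution is known.

With a known alternative, quantizer design is well understood [3], [4]. Choosing the quantizers sequentially does not improve the error exponents [5], [6], and it improves the sample complexity by at most a constant factor [7]. With an unknown alternative, sample complexities are known up to constants for finite alphabets [8] and Gaussian vectors [9]. For finite alphabets, feedback does not change their order [10]. Adaptive sensing can improve fixed-sample exponents when there are more than two hypotheses, but the general results we know are bounds [11] or multi-stage variational formulas [12].

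We answer the question of [1] for weak signals, with and without feedback. Take an alphabet of size $d$ and put $\eta=(k-1)/(d-1)$. When the two errors are weighted equally, the oracle constant $1/8$ becomes

$$
\frac{\eta}{8}\ \text{ without feedback},\qquad
\begin{cases}\eta(1-\eta)/2,&\eta\le 1/2\\ 1/8,&\eta\ge 1/2\end{cases}\ \text{ with feedback}. \tag{1}
$$

The first formula holds for every $d$ and every noise distribution. The second holds as $d\to\infty$, provided no letter has probability exponentially small in $d$. Thus feedback multiplies the rate of a coarse quantizer by four. Once $k\ge d/2$, neither quantization nor ignorance of the signal reduces the rate.

Our main result, Thm. 4.2, gives the rate for every weighting of the errors and every number of rounds. It also covers structured signal families, which enter only through a single number $\eta$. Sec. III proves the converse, Sec. IV constructs the optimal schemes, and Sec. V treats Gaussian data.

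Several of our tools are standard. The information matrix of a quantizer and bounds on its trace appear in [8], [13]. Our two-phase change of measure is in the spirit of the straight-line bound of [14]. The random partition in Lemma 4.3 is the additive coalescent [15], which we have not seen used as a quantizer.

## II. Problem Setup

Let $f_0$ be the noise distribution on an alphabet $\mathcal X$, with expectation $\mathsf E_0$. Let $\phi:\mathcal X\to\mathbb R^m$ be a known map with

$$\mathsf E_0\phi=0,\qquad \mathsf E_0\phi\phi^T=I,\qquad \kappa\triangleq\sup_x|\phi(x)|<\infty .$$

Note that $\kappa^2\ge m$. The signal may be any distribution of the form $f_1=(1+w^T\phi)f_0$. The mixture $(1-\epsilon)f_0+\epsilon f_1$ is then $f_\theta\triangleq(1+\theta^T\phi)f_0$ with $\theta=\epsilon w$, and $|\theta|^2=\epsilon^2D^2$. We test

$$\mathsf H_0: X_1,\dots,X_n\sim f_0\ \text{i.i.d.} \tag{2}$$

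$$\mathsf H_1: X_1,\dots,X_n\sim f_\theta\ \text{i.i.d., for an unknown }\theta\text{ with }|\theta|^2\ge r. \tag{3}$$

The main example is the *categorical model*. Here $|\mathcal X|=d\ge k$, $p_{\min}\triangleq\min_x f_0(x)>0$, and the coordinates of $\phi$ are an orthonormal basis of the mean-zero functions. Every signal distribution is allowed, $m=d-1$, and $\kappa^2=1/p_{\min}-1$.

A *quantizer* is a possibly randomized map $X\mapsto Y$ with at most $k$ outputs, where $k\ge2$. Its score and information matrix are

$$s=\mathsf E_0[\phi(X)\mid Y],\qquad A=\mathsf E_0\,ss^T. \tag{4}$$

We have $|s|\le\kappa$ and $0\preceq A\preceq I$. The likelihood ratio of $Y$ under $f_\theta$ is $1+\theta^Ts$. Also, $w^T(I-A)w$ is the minimum mean square error under $f_0$ in estimating $w^T\phi(X)$ from $Y$.

A *design* is a finite convex combination $M$ of information matrices. Define

$$\eta=\eta_k\triangleq\sup_M\lambda_{\min}(M). \tag{5}$$

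By the minimax theorem, there is a matrix $\Sigma\succeq0$ of trace one such that

$$\operatorname{tr}(\Sigma A)\le\eta\quad\text{for every quantizer.} \tag{6}$$

A *$J$-round scheme* divides the sensors into $J$ consecutive batches of prespecified sizes. Each sensor sends one quantized message. Its quantizer may depend on a shared random seed and on the messages of earlier batches. A fusion center decides from the messages and the seed. Thus $J=1$ means no feedback. We write $J=\infty$ when each quantizer may depend on all earlier messages.

Let $\mathsf P_{\rm FA}$ be the false alarm probability and $\mathsf P_{\rm MD}$ the supremum of the miss probability over (3). Fix weights $\alpha,\beta>0$. A scheme *achieves rate* $E$ if $\mathsf P_{\rm FA}\le e^{-\alpha E}$ and $\mathsf P_{\rm MD}\le e^{-\beta E}$. Let $E_J$ be the supremum of the rates achieved by $J$-round schemes.

The quantities $\alpha,\beta,J$ are fixed, and everything else may depend on $n$. We write $a\sim b$ for $a/b\to1$, and assume throughout that

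$$\kappa^2r\to0,\qquad m=o(\eta nr). \tag{7}$$

The first condition says that the hardest signals are weak in the sense of [1]. For a fixed alphabet size, the second is the detectability condition $nr\to\infty$ of [1]. Our converses use only alternatives with $|\theta|^2=r$, which are mixtures with $\epsilon=\kappa\sqrt r\to0$.

We now define the function that gives the optimal rate. For $0<u<1$, put

$$z=\frac{\eta(1-u)}{u(1-\eta)},\qquad G_J(u)=1-\frac{1-\eta}{1+z+\dots+z^{J-1}},$$

with $G_J=1$ if $\eta=1$, and

$$\Phi_J=\Phi_J(\eta)\triangleq\sup_{0<u<1}\frac{u(1-u)\,G_J(u)}{u\alpha+(1-u)\beta}. \tag{8}$$

As $J$ grows, $G_J$ increases from $G_1=\eta$ to $G_\infty=\min(1,\eta/u)$. With $u_*=\sqrt\beta/(\sqrt\alpha+\sqrt\beta)$, this gives

$$\Phi_1=\frac{\eta}{(\sqrt\alpha+\sqrt\beta)^2},\qquad
\Phi_\infty=\begin{cases}\Big(\dfrac{\alpha}{1-\eta}+\dfrac\beta\eta\Big)^{-1},&\eta<u_*\\[2mm](\sqrt\alpha+\sqrt\beta)^{-2},&\eta\ge u_*.\end{cases} \tag{9}$$

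In particular $\Phi_1\le\Phi_J\le\eta/\beta$, so $\Phi_J=\Theta(\eta)$.

The function $G_J$ comes from the choice of batch sizes. Let batch $j$ end at sensor $t_jn$, where $0=t_0\le\dots\le t_J=1$. Put $\tau_j=t_j-t_{j-1}$ and $h_j=\eta\tau_j+1-t_j$. Then

$$\max_{t}\ \min_{j\le J}\ (\eta t_{j-1}+uh_j)=uG_J(u). \tag{10}$$

This is immediate for $\eta=1$. Otherwise the $j$th term equals $u-u(1-\eta)(t_j-zt_{j-1})$, and $\sum_jz^{J-j}(t_j-zt_{j-1})=1$. So the minimum is at most $uG_J(u)$, with equality when $\tau_j$ is proportional to $z^{j-1}$.

## III. Converse Rate Analysis

We run a scheme on data whose distribution changes with time, chosen so that the messages are plausible under both hypotheses. Let $s_i$ and $A_i$ be the score and the information matrix of sensor $i$.

*Lemma 3.1:* Let $\omega=(\theta,v_1,\dots,v_n)$ be random and independent of the seed, with $|\theta|^2=r$ and $|v_i|=O(\sqrt r)$ uniformly. Run a scheme on observations that, given $\omega$, are independent with $X_i\sim f_{v_i}$. Put

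$$C_0=\tfrac12\sum_iv_i^TA_iv_i,\qquad C_1=\tfrac12\sum_i(v_i-\theta)^TA_i(v_i-\theta).$$

Suppose that $E^*\to\infty$ and that, for every $\gamma>0$, the event

$$\{C_0\le(1+\gamma)\alpha E^*,\ \ C_1\le(1+\gamma)\beta E^*\} \tag{11}$$

has probability bounded away from zero for large $n$. Then the rate of the scheme is at most $(1+o(1))E^*$.

*Proof:* Given $\omega$, the log-likelihood ratios of the seed and messages with respect to their laws under $f_0$ and $f_\theta$ are

$$Z_0=\sum_i\log(1+v_i^Ts_i),\qquad Z_1=\sum_i\log\frac{1+v_i^Ts_i}{1+\theta^Ts_i}.$$

By (7), $v_i^Ts_i$ and $\theta^Ts_i$ tend to zero uniformly. As $a,b\to1$, we have $a\log(a/b)-a+b\sim(a-b)^2/2$ and $a\log^2(a/b)\sim(a-b)^2$. Hence, for $l=0,1$, $Z_l$ equals $(1+o(1))C_l$ plus a martingale whose conditional variances sum to at most $3C_l$.

On (11) these sums are $O(E^*)$. Stop each martingale just before its sum of conditional variances exceeds this bound, and apply Chebyshev's inequality. It follows that

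$$Z_0\le(1+2\gamma)\alpha E^*\quad\text{and}\quad Z_1\le(1+2\gamma)\beta E^*$$

hold together with probability at least some $c>0$. Split this event according to the decision and change measure. This gives

$$c\le e^{(1+2\gamma)\alpha E^*}\mathsf P_{\rm FA}+e^{(1+2\gamma)\beta E^*}\mathsf P_{\rm MD},$$

which excludes the rate $(1+3\gamma)E^*$ for large $n$. ∎

*Theorem 3.2:* The bound $E_J\le(1+o(1))\,nr\Phi_J/2$ holds in every model for $J=1$ and $J=\infty$. It holds for every finite $J$ if $\eta$ is bounded away from zero and the operator norm $\|\Sigma\|$ tends to zero.

*Proof:* We apply Lemma 3.1 with $E^*=nr\Phi_J/2$. Write $\Sigma=\sum_l\sigma_lb_lb_l^T$ in an orthonormal eigenbasis. Let $e=\sum_l\pm\sqrt{\sigma_l}\,b_l$, with independent fair signs. Then $|e|=1$ and $\mathsf E\,ee^T=\Sigma$. By (6), $\mathsf E\,e^TAe\le\eta$ for any quantizer chosen independently of $e$.

*1) No feedback.* Take $\theta=\sqrt r\,e$ and $v_i=(1-u_*)\theta$. Then $C_0=(1-u_*)^2S$ and $C_1=u_*^2S$, where $S=\frac12\sum_i\theta^TA_i\theta$ has mean at most $nr\eta/2$. Markov's inequality shows that (11) has probability at least $\gamma/(1+\gamma)$.

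*2) Unlimited feedback.* If $\eta\ge u_*$, use the same $\theta$ and $v_i$ with the deterministic bound $S\le nr/2$.

If $\eta<u_*$, define $t$ by $(1-t)(1-\eta)^2=\alpha\Phi_\infty$. Since $\alpha\Phi_\infty\le(1-u_*)^2$, we have $t\in[0,1]$. Take $\theta=\sqrt r\,e$. Let $v_i=0$ for $i\le\lceil tn\rceil$, and $v_i=(1-\eta)\theta$ afterwards. The quantizers of the first phase are independent of $\theta$, and in the second phase we use $A_i\preceq I$. Thus $C_0\le\alpha E^*$ always, and by (9),

$$\mathsf E\,C_1\le\frac{nr}2\Big[\eta t+\eta^2(1-t)+\frac\eta n\Big]=(1+o(1))\beta E^*.$$

Markov's inequality again applies.

*3) Finitely many rounds.* Given the batch sizes of the scheme, let $\mathcal K\subset\mathbb R^2$ be the convex hull of the points

$$\big(\lambda^2h_j,\ \ \eta t_{j-1}+(1-\lambda)^2h_j\big),\qquad \lambda\in[0,1],\ j\le J.$$

For $0<u<1$, the minimum of $ux+(1-u)y$ over $(x,y)\in\mathcal K$ is $(1-u)\min_j(\eta t_{j-1}+uh_j)$. By (8) and (10), this is at most $(u\alpha+(1-u)\beta)\Phi_J$. So no line strictly separates the compact set $\mathcal K$ from the quadrant $\{x\le\alpha\Phi_J,\ y\le\beta\Phi_J\}$, and the two sets meet. By convexity in $\lambda$, there are a probability vector $(\pi_j)$ and numbers $\lambda_j\in[0,1]$ with

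$$\sum_j\pi_j\lambda_j^2h_j\le\alpha\Phi_J,\qquad \sum_j\pi_j\big[\eta t_{j-1}+(1-\lambda_j)^2h_j\big]\le\beta\Phi_J. \tag{12}$$

Let $e_1,\dots,e_J$ be independent copies of $e$. Let $\theta$ be the vector of length $\sqrt r$ in the direction of $\sum_j\sqrt{\pi_j}\,e_j$, with any direction if this sum is zero. For the sensors in batch $i$, take

$$v=\sqrt r\sum_{j\le i}\lambda_j\sqrt{\pi_j}\,e_j .$$

Each batch therefore reveals one new component of the signal. If $M_i$ is the average information matrix of batch $i$, then $(e_i,\dots,e_J)$ is independent of $(M_i,e_1,\dots,e_{i-1})$.

For a fixed $0\preceq M\preceq I$ and a unit vector $g$, we have $\mathsf E(g^TMe)^2\le\|\Sigma\|$ and

$$\operatorname{Var}(e^TMe)=2\sum_{l\ne l'}\sigma_l\sigma_{l'}(b_l^TMb_{l'})^2\le2\|\Sigma\|.$$

Hence the following hold up to errors that vanish in probability:

- The $e_j$ are orthonormal, so $\theta/\sqrt r=\sum_j\sqrt{\pi_j}\,e_j$.
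- $e_j^TM_ie_j\le\eta$ for $j\ge i$.
- $e_l^TM_ie_j=0$ for $j\ge i$ and $l\ne j$.

Using $M_i\preceq I$ on the span of $e_1,\dots,e_{i-1}$, we get for bounded coefficients $a_j$

$$\Big(\sum_ja_je_j\Big)^TM_i\Big(\sum_ja_je_j\Big)\le\sum_{j<i}a_j^2+\eta\sum_{j\ge i}a_j^2+o_{\mathsf P}(1).$$

Apply this to $v/\sqrt r$ and $(\theta-v)/\sqrt r$, and sum over batches with weights $\tau_i$. Then $2C_0/(nr)$ and $2C_1/(nr)$ are at most the left sides of (12) plus $o_{\mathsf P}(1)$. Since $\Phi_J$ is bounded away from zero, the probability of (11) tends to one. ∎

## IV. Adaptive Testing

We now show that these bounds are attained.

*Theorem 4.1:* In every model, $E_1\sim nr\Phi_1(\eta)/2$. In the categorical model, $\eta=(k-1)/(d-1)$ for every noise distribution.

*Theorem 4.2:* For every $J\in\{2,3,\dots,\infty\}$,

$$E_J\sim\frac{nr}{2}\,\Phi_J(\eta) \tag{13}$$

in each of the following cases:

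1) (Categorical data) The model is categorical and $\log(1/p_{\min})=o(d)$. Any $2\le k\le d$ is allowed.
2) (Any model, coarse quantization) $\eta\to0$ and $\eta\log(2\kappa)=o(k)$.
3) (Any model, fine quantization) $\eta$ is bounded away from zero, and $\eta_k-\eta_{\lfloor k/c_n\rfloor}\to0$ for some $c_n\le k$ with $c_n/\log(2\kappa)\to\infty$.

The last condition asks only that discarding slightly more than $\log_2\log(2\kappa)$ bits of each message has a negligible effect on $\eta$.

Taking $\alpha=\beta=1$ gives (1). When $\eta\to0$, two rounds already give the full factor of four. At $\eta=1/2$, one, two, three and unlimited rounds keep the fractions $1/2$, $4/(3\sqrt3)\approx0.77$, about $0.86$, and $1$ of the oracle rate.

The optimal scheme watches all signal directions equally. In addition, it measures accurately the few directions in which earlier batches appeared to deviate from the noise.

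### A. Construction of the Quantizers

Write $A_\Gamma$ for the information matrix of a finite partition $\Gamma$ of $\mathcal X$, ignoring cells of probability zero. Write $\Pi_U$ for the orthogonal projection onto a subspace $U\subset\mathbb R^m$.

*Lemma 4.3:* Let $\Delta$ be a partition with $d$ cells that refines a partition $\Gamma$ with $c<d$ cells. For $c\le k\le d$, there is a random $k$-cell refinement of $\Gamma$ whose mean information matrix is

$$A_\Gamma+\frac{k-c}{d-c}\,(A_\Delta-A_\Gamma).$$

*Proof:* Start from $\Delta$. When the current partition $\Delta'$ has $i>k$ cells, merge two cells $B,B'$ that lie in a common cell $C$ of $\Gamma$. Choose the pair with probability

$$\frac{f_0(B)+f_0(B')}{(i-c)\,f_0(C)}.$$

If $C$ contains $i_C$ current cells, its pairs have total probability $(i_C-1)/(i-c)$. So these probabilities sum to one.

Let $g_B$ be the mean of $w^T\phi$ on $B$. The merger lowers $w^TA_{\Delta'}w$ by

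$$\frac{f_0(B)f_0(B')}{f_0(B)+f_0(B')}\,(g_B-g_{B'})^2.$$

The expected decrease is therefore

$$\frac1{i-c}\sum_C\ \sum_{\{B,B'\}\text{ in }C}\frac{f_0(B)f_0(B')}{f_0(C)}(g_B-g_{B'})^2=\frac{w^T(A_{\Delta'}-A_\Gamma)w}{i-c}.$$

Each step thus multiplies the mean of $A_{\Delta'}-A_\Gamma$ by $(i-c-1)/(i-c)$. The product over $i=k+1,\dots,d$ is $(k-c)/(d-c)$. ∎

*Lemma 4.4:* Let $\dim U\le j$ and $0<\gamma<1$. There is a partition $\Gamma$ with at most $C_{j,\gamma}\log(2\kappa)$ cells such that

$$w^T(I-A_\Gamma)w\le\gamma^2|w|^2\quad\text{for }w\in U. \tag{14}$$

Suppose that every quantizer of a design $M$ reveals the cell of $\Gamma$, and that $w^TMw\ge\eta'|w|^2$ for $w\perp U$, where $0\le\eta'\le1$. Then

$$M\succeq\eta'(I-\Pi_U)+\Pi_U-3\gamma I. \tag{15}$$

*Proof:* Let $y=\Pi_U\phi(X)$, so that $|y|\le\kappa$ and $\mathsf E_0|y|^2\le j$. Put $\delta=\gamma/\sqrt{1+j}$. Cut the unit ball of $U$ into pieces of diameter at most $\delta$. Cut each shell $2^{i-1}<|y|\le2^i$, $i\ge1$, into pieces of diameter at most $\delta2^{i-1}$. The number of pieces per shell depends only on $j$ and $\gamma$, and $O(\log(2\kappa))$ shells are needed.

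Let $\Gamma$ record the piece that contains $y$. It determines $y$ within $\delta\max(1,|y|)$, hence with mean square error at most $\gamma^2$. This proves (14).

For the second claim, $0\preceq I-M\preceq I-A_\Gamma$. The triangle inequality for the seminorm defined by $I-M$ gives, for every $w$,

$$\sqrt{w^T(I-M)w}\le\sqrt{1-\eta'}\,|w-\Pi_Uw|+\gamma|w|.$$

Squaring gives (15). ∎

### B. The Test

*Lemma 4.5:* Fix a finite $J$, $u\in(0,1)$ and $0=t_0<\dots<t_J=1$. Let $\eta',\rho=\Theta(\eta)$ be positive. Suppose that for large $n$ every subspace $U$ with $\dim U<J$ admits a design

$$M\succeq\eta'(I-\Pi_U)+\rho\,\Pi_U. \tag{16}$$

Then $E_J\ge(1-o(1))\,nr\Psi/2$, where

$$\Psi=\frac{1-u}{u\alpha+(1-u)\beta}\ \min_{j\le J}\Big\{\eta't_{j-1}+u\big[\eta'\tau_j+\rho(1-t_j)\big]\Big\}.$$

*Proof:* *1) The scheme.* Batch $j$ has $n_j=\tau_jn+O(1)$ sensors and produces an estimate $\hat\theta_j$. Let $U_j$ be the span of $\hat\theta_1,\dots,\hat\theta_j$, with $U_0=\{0\}$. Batch $j$ uses the design (16) for $U=U_{j-1}$.

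By Carathéodory's theorem, a design needs at most $m^2+1$ quantizers. Assign sensors to them in proportion to their weights, rounding down, and let any remaining sensors use any quantizer. By (7), $m^2\le m\kappa^2=o(\eta n)$. So the average information matrix $M_j$ of the batch satisfies (16) up to a factor $1-o(1)$, uniformly over all histories. Define

$$\hat\theta_j=(n_jM_j)^{-1}\sum_{i\in\text{batch }j}s_i,\qquad T(\theta)=\frac12\sum_jn_j(\hat\theta_j-\theta)^TM_j(\hat\theta_j-\theta).$$

The test will reject $\mathsf H_0$ when the $\chi^2$-type statistic $T(0)$ is large.

*2) No message sequence fits both hypotheses.* Decompose $\mathbb R^m$ orthogonally into $V_j=U_j\cap U_{j-1}^\perp$ for $j<J$ and $V_J=U_{J-1}^\perp$. Let $\theta^{(j)}$ be the component of $\theta$ in $V_j$.

In $uT(0)+(1-u)T(\theta)$, replace each $M_i$ by its lower bound (16). That bound acts on $V_j$ as $\eta'$ when $i\le j$ and as $\rho$ when $i>j$. The expression then splits into terms indexed by a batch $i$ and a subspace $V_j$.

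If $i<j$, then $\hat\theta_i$ has no component in $V_j$, so the term is $\frac12n_i\eta'(1-u)|\theta^{(j)}|^2$. If $i\ge j$, we use

$$u|v|^2+(1-u)|v-\theta^{(j)}|^2\ge u(1-u)|\theta^{(j)}|^2\quad\text{for all }v.$$

Sum over $i$ and $j$, and use $\sum_j|\theta^{(j)}|^2=|\theta|^2$. For some nonrandom $E^*=(1-o(1))nr\Psi/2$, we obtain

$$uT(0)+(1-u)T(\theta)\ge\big(u\alpha+(1-u)\beta\big)E^*\,\frac{|\theta|^2}{r} \tag{17}$$

for every message sequence and every $\theta$.

Reject $\mathsf H_0$ when $T(0)\ge\alpha E^*$. By (17), acceptance implies $T(\theta)\ge\beta E^*|\theta|^2/r$ for all $\theta$ with $|\theta|^2\ge r$.

*3) Error probabilities.* We have $T(\theta)=|Z|^2/2$, where $Z\in\mathbb R^{Jm}$ has blocks

$$Z_j=(n_jM_j)^{-1/2}\sum_{i\in\text{batch }j}(s_i-A_i\theta).$$

Under $f_\theta$ and given the past, $s_i$ has mean $A_i\theta$ and second moment matrix at most $(1+\kappa|\theta|)A_i$. The matrix $M_j$ is known when batch $j$ starts. So for a fixed unit vector $g$, $g^TZ$ is a sum of martingale differences. They are bounded by some $b=O(\kappa/\sqrt{\eta n})$, and their conditional variances sum to at most $\sigma^2=1+\kappa|\theta|$. Freedman's inequality [16] states that such a sum is at least $y$ with probability at most $\exp\{-y^2/(2\sigma^2+2by/3)\}$.

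For $0<\delta<1$, a union bound over a $\delta$-net of the unit sphere gives

$$\mathsf P_\theta[T(\theta)\ge x]\le\Big(\frac3\delta\Big)^{Jm}\exp\Big\{-\frac{(1-\delta)^2x}{1+\kappa|\theta|+C\kappa\sqrt{x/(\eta n)}}\Big\}. \tag{18}$$

Since $E^*=\Theta(\eta nr)$, the prefactor is $e^{o(E^*)}$ by (7). Taking $\theta=0$ and $x=\alpha E^*$ gives $\mathsf P_{\rm FA}\le\exp\{-((1-\delta)^2-o(1))\alpha E^*\}$.

For the miss probability, take $x=\beta E^*|\theta|^2/r$. The fraction in (18) is at least

$$(1-\delta)^2\beta E^*\,\frac{|\theta|^2/r}{1+C'\kappa|\theta|}.$$

This increases with $|\theta|$, and at $|\theta|^2=r$ it equals $((1-\delta)^2-o(1))\beta E^*$. Letting $\delta\downarrow0$ completes the proof. ∎

### C. Proofs of the Rate Characterizations

*Proof of Thm. 4.1:* Apply Lemma 4.5 with $J=1$, $u=u_*$ and $\eta'=\rho=(1-o(1))\eta$. The result matches Thm. 3.2.

The at most $k$ values of $s$ have weighted sum zero. So $A$ has rank, and hence trace, at most $k-1$, which gives $\eta\le(k-1)/m$. In the categorical model, apply Lemma 4.3 with $\Gamma$ trivial and $\Delta$ the partition into letters. It gives the design $\frac{k-1}{d-1}I$. ∎

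*Proof of Thm. 4.2:* Passing to subsequences, we may assume $\eta\to\eta_0\in[0,1]$. If $\eta_0=1$, then $\Phi_1\sim\Phi_\infty$, and Thms. 3.2 and 4.1 suffice.

*Suppose $0<\eta_0<1$.* Fix a finite $J$ and a small $\gamma$. Given $U$ with $\dim U<J$, take $\Gamma$ from Lemma 4.4, with $c=O(\log(2\kappa))$ cells. We claim that some design $M\succeq(\eta-o(1))I$ uses only quantizers that reveal the cell of $\Gamma$.

In case 1), $c=o(d)$, and Lemma 4.3 gives $M\succeq\frac{k-c}{d-c}I$. In case 3), take a nearly optimal design with $\lfloor k/c_n\rfloor$ levels and append the cell of $\Gamma$ to each message. This proves the claim. By (15), for large $n$ and every such $U$,

$$M\succeq\eta(I-\Pi_U)+\Pi_U-4\gamma I. \tag{19}$$

Apply Lemma 4.5 with $\eta'=\eta-4\gamma$, $\rho=1-4\gamma$ and the batch sizes that attain (10) for $\eta_0$. Letting $\gamma\downarrow0$ and optimizing over $u$ gives the lower bound in (13).

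For the upper bound, let $U$ be spanned by a top eigenvector of $\Sigma$. By (6) and (19),

$$\eta\ge\operatorname{tr}(\Sigma M)\ge\eta+(1-\eta)\|\Sigma\|-4\gamma.$$

Hence $\|\Sigma\|\to0$, and Thm. 3.2 applies. The case $J=\infty$ follows from $\Phi_J(\eta_0)\uparrow\Phi_\infty(\eta_0)$ and Thm. 3.2.

*Suppose $\eta_0=0$.* Then case 1) is contained in case 2). For fixed $u$ we have $G_2(u)\sim\eta/u$, so $\Phi_J\sim\eta/\beta$ for all $J\ge2$. By Thm. 3.2, it suffices to achieve this value with two rounds.

Fix $0<\gamma<1/4$. Let $U$ be spanned by a unit vector $g$, and take $\Gamma$ from Lemma 4.4, with $c$ cells. Write $w^Tg=w^TA_\Gamma g+w^T(I-A_\Gamma)g$. The Cauchy–Schwarz inequality and (14) give $(w^Tg)^2\le2w^TA_\Gamma w+2\gamma^2|w|^2$. That is,

$$A_\Gamma\succeq\tfrac12\Pi_U-\gamma^2I.$$

Put $\nu=\min\{1,(k-1)/(c-1)\}$. Then $\nu A_\Gamma$ is a design, directly if $c\le k$ and by Lemma 4.3 otherwise. The hypothesis gives $\nu/\eta\to\infty$, so $\gamma\nu\ge2\eta/\gamma$ for large $n$. Mix this design, with weight $\gamma$, into a nearly optimal design for (5). The result satisfies

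$$M\succeq(1-2\gamma)\eta I+\frac{2\eta}\gamma A_\Gamma\succeq(1-4\gamma)\eta I+\frac\eta\gamma\,\Pi_U .$$

So (16) holds with $\eta'=(1-4\gamma)\eta$ and $\rho=\eta/\gamma$, and it clearly holds for $U=\{0\}$ as well. Lemma 4.5 with $J=2$ and $u=\tau_2=\sqrt\gamma$ gives

$$\Psi\ge\frac{(1-\sqrt\gamma)^2(1-4\gamma)\,\eta}{\beta+\alpha\sqrt\gamma}.$$

Letting $\gamma\downarrow0$ completes the proof. ∎

Some condition on the noise is needed in case 1), as the next result shows.

*Proposition 4.6:* In the categorical model on $\{0,\dots,d-1\}$, let $f_0(x)=\delta^x$ for $x\ge1$, where $\delta\to0$. Then $E_\infty\sim E_1$.

*Proof:* Let $g(0)=0$ and $g(x)=\delta^{-x/2}$ for $x\ge1$. Then $\mathsf E_0g=o(1)$, so $g-\mathsf E_0g=w^T\phi$ with $|w|^2=d-1-o(1)$.

For a deterministic quantizer, each cell not containing $0$ contributes at most $(1-\sqrt\delta)^{-2}$ to $\mathsf E_0(\mathsf E_0[g\mid Y])^2$. The cell containing $0$ contributes $o(1)$. This second moment is convex in the transition probabilities of the quantizer, so the resulting bound extends to randomized quantizers. Thus $w^TAw\le(1+o(1))\eta|w|^2$ for every quantizer.

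Part 1) of the proof of Thm. 3.2 now applies to $\theta=\sqrt r\,w/|w|$ under arbitrary feedback. ∎

## V. Detection of Quantized Gaussian Data

We apply the theory to a vector version of the dense Gaussian location model of [1]. Each sensor observes $X\in\mathbb R^m$ and sends $R$ bits per coordinate, so $k=\lfloor2^{Rm}\rfloor$ with $R>0$ fixed. The noise is $N(0,I)$. The alternatives are

$$(1-\epsilon)N(0,I)+\epsilon N(\mu,I),\qquad 0<\epsilon\le1,\quad \epsilon^2|\mu|^2=r,\quad |\mu|\le\mu_n, \tag{20}$$

where $\sqrt r\le\mu_n\to0$. The sparsity level and the direction of $\mu$ are unknown. Define $E_J$ as before, with (20) in place of (3).

*Theorem 5.1:* Assume $m\to\infty$, $mr\to0$ and $m=o(nr)$. Then for every $J\in\{1,2,\dots,\infty\}$,

$$E_J\sim\frac{nr}2\,\Phi_J\big(1-2^{-2R}\big).$$

In particular, for $\alpha=\beta=1$, the oracle rate $nr/8$ is attained with unlimited feedback if and only if $R\ge1/2$. Without feedback it is attained for no finite $R$.

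*Proof:* *1) A bounded model.* Choose $K\to\infty$ with $K\le m$ and $K^2mr\to0$. Obtain $\phi(x)$ by clipping each coordinate of $x$ to $[-K,K]$ and rescaling it to unit variance. Then $\kappa^2r\to0$ and $\log(2\kappa)=O(\log m)$. Each coordinate of $\phi(X)-X$ has mean zero and vanishing fourth moment.

We claim that $\eta_{k'}\to\bar\eta\triangleq1-2^{-2R}$ whenever $k'=2^{(R+o(1))m}$. By the Gaussian rate–distortion theorem [17], the least mean square error in describing $X$ with $k'$ levels is $m(2^{-2R}+o(1))$. The same holds for $\phi(X)$, because $\mathsf E_0|\phi(X)-X|^2=o(m)$. This error equals $m-\operatorname{tr}A$, so $\eta_{k'}\le\bar\eta+o(1)$.

Conversely, take a quantizer with $\lfloor k'/m\rfloor$ levels and $\operatorname{tr}A\ge m(\bar\eta-o(1))$. Average it over all permutations of the coordinates. On the orthogonal complement of $(1,\dots,1)$, the resulting design is a multiple of the identity, and the multiple is at least $(\operatorname{tr}A-1)/(m-1)$. Append the cell of the partition from Lemma 4.4 for the span of $(1,\dots,1)$, which has $O(\log m)$ cells. Then (15) proves the claim.

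Thus (7) holds, and case 3) of Thm. 4.2 holds with $c_n=m$. Together with Thm. 4.1, this gives the stated rate for the family $f_\theta$. The rate is unchanged if we restrict to $|\theta|^2=r$, since the converses use only such $\theta$.

*2) Transfer to (20).* The map $(\epsilon,\mu)\mapsto\theta=\epsilon\mu$ takes (20) onto this sphere. Let $L$ be the likelihood ratio of (20) to the noise, and let $L'=1+\theta^T\phi$. Then

$$L-L'=\epsilon\big(e^{\mu^TX-|\mu|^2/2}-1-\mu^TX\big)+\theta^T(X-\phi(X)).$$

The first term has $L^4$ norm $O(\epsilon|\mu|^2)=o(\sqrt r)$. The second is a sum of independent centered variables and also has $L^4$ norm $o(\sqrt r)$. Every fixed positive or negative moment of $L$ and $L'$ is bounded.

For fixed $a\ge2$ and all $y\ge0$,

$$y^a\le1+a(y-1)+a^2(y-1)^2\max(1,y)^{a-2}.$$

With the Cauchy–Schwarz inequality, this gives $\mathsf E_0[L'(L/L')^a]\le1+o(r)$, uniformly over (20). The same holds with $L$ and $L'$ exchanged.

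Let $P$ and $P'$ be the miss probabilities of any scheme under $L$ and $L'$. Hölder's inequality for the $n$-fold products gives

$$P\le e^{o(nr)}(P')^{1-1/a},\qquad P'\le e^{o(nr)}P^{1-1/a}.$$

Letting $a\to\infty$ shows that the two problems have the same optimal rate. ∎

## VI. Conclusions

We have determined the optimal error rates for detecting a weak sparse mixture with quantizers that do not depend on the signal. Without feedback, the fraction of the oracle rate that can be kept is $\eta$, and for categorical data the additive coalescent attains it for every noise distribution. Under the conditions of Thm. 4.2, the rate with $J$ rounds depends on the model only through $\eta$. With unlimited feedback it equals the oracle rate once $\eta\ge\sqrt\beta/(\sqrt\alpha+\sqrt\beta)$.

Three questions are left open. On an alphabet of fixed size, our results in general only place the rate with feedback between $nr\Phi_1/2$ and $nr\Phi_\infty/2$. Our converse for finite $J$ assumes that the batch sizes are fixed in advance. Finally, (7) excludes letters so rare that the hardest signals are strong in the sense of [1], and the value of feedback in that regime is not determined here.
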